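# Collapsing Rejection Loops Without Finding Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortized importance sampling can have infinite variance in programs with rejection loops. The known way to collapse such loops needs the programmer to mark them. We prove that, at any fixed nesting depth, the marks can be dropped at polynomial cost. Call an iteration *inert* if it changes nothing that the program or its proposal can do afterwards, and consider the ideal importance weight in which all inert iterations are summed out. We estimate the evidence and bounded posterior expectations in time polynomial in the relative second moment of this weight, the expected trace lengths under the posterior and the proposal, the bit length of the values, and the inverse error. Bounds on these quantities are inputs. The algorithm sees iteration boundaries and can replay the program, but reads neither its source nor its state. With the same access, recognizing an inert iteration or evaluating the ideal weight takes exponentially many queries in the worst case.

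## 1 INTRODUCTION

Inference compilation (Le et al., 2017) attaches learned proposals to the random choices of an existing simulator and corrects for them by importance weighting. Many of these choices have no lasting effect, because the simulator rejects them and tries again. Each still contributes a factor to the weight. Naderiparizi et al. (2022) showed that the product can have infinite variance. Their amortized rejection sampling (ARS) estimates a *collapsed* weight, in which the rejected iterations are summed out.

ARS has to be told where the rejection loops are. So does the earlier remedy of running those loops under the prior (Baydin et al., 2019). Naderiparizi et al. use hand-written annotations and leave open whether a reliable, general alternative exists. The question matters because an annotation asserts that an iteration has no side effects, and the purpose of these systems is to run on large simulators that nobody has audited for side effects.

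Figure 1 previews the difficulty. Its iterations matter until the walk reaches $n$ and are irrelevant afterwards, although they keep changing the variable `x`. With a natural proposal, the naive weight has infinite variance, the prior needs about $3^n$ samples, and annotating the loop gives an answer that is wrong by a factor of $3^n$. Deleting an iteration from a sampled run and replaying the rest almost always suggests that the annotation is correct.

```
x = 0; hit = False
while True:
    a = sample(Step)          # +1, -1 or stop
    if a == stop: break
    x = x + a
    hit = hit or x == n
observe(hit)
```
*Figure 1: A loop that turns into a rejection loop part of the way through. See Section 4.1.*

Other methods that sum out random choices also start from supplied structure. Slicing (Hur et al., 2014), lazy evaluation (Koller et al., 1997), delayed sampling (Murray et al., 2018) and context-specific likelihood weighting (Kumar and Kuželka, 2021) inspect the model. Lew et al. (2023) estimate marginal densities that the user designates. Among black-box methods, Arief et al. (2021) estimate bounds on rare-event probabilities, and Shijubo et al. (2023) learn a finite-state model of the system. We know of no earlier black-box guarantee relative to the collapsed sampler.

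We give such a guarantee (Theorem 6). For finite-precision programs of fixed nesting depth, a single algorithm is polynomially competitive with the sampler that collapses every inert iteration. This benchmark is at least as good as the one from any correct annotation. It also covers loops in which only some iterations are inert, and it allows conditioning anywhere in the program. The algorithm does not identify the inert iterations, which Theorem 1 shows to be infeasible. It treats every iteration as inert until a replay proves otherwise.

The use of distinguishing suffixes comes from Angluin (1987), and our analysis of counterexamples adapts that of Rivest and Schapire (1993). Refining an abstraction on counterexamples is due to Clarke et al. (2000). Deleting pieces of a sequence of random choices is a standard way to shrink test cases (MacIver and Donaldson, 2020). The new step is to make each refinement hold for almost all the runs being merged, so that the merged sets yield valid importance weights.

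## 2 PROBLEM FORMULATION

We record a run as a word of *tokens*, each of at most $b$ bits. A sample statement emits a token $a$ containing its static address, the value drawn, and the probabilities $p(a)$ and $q(a)$ of that value under the prior and the proposal. Both distributions may depend on the whole past.

The body of every loop is enclosed in bracket tokens $\langle$ and $\rangle$, and so is the whole run. A compiler can insert these without knowing what any loop does. An output token records the return value $z$ and the accumulated likelihood $L\ge0$. Deterministic tokens have $p=q=1$. Weights multiply along words and add over sets of words.

**Definition 1 (Program).** A program is a nonempty prefix-closed set $V$ of words, called *histories*. Every nonempty history starts with $\langle$. A history that closes this first bracket is a *trace*. A trace has no extension and contains exactly one output token. For every other history $s$, both $p$ and $q$ sum to one over the *menu* $\{a:sa\in V\}$. The program has *depth* $d$ if no history has more than $d+1$ open brackets.

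Write $\lambda(s)=1$ if $s\in V$ and $\lambda(s)=0$ otherwise. An algorithm may evaluate $\lambda(s)$, which amounts to replaying the values in $s$. It may also draw a token from the menu of a history under $p$ or $q$. A query costs its length, and there is no other access to the program.

The evidence is $Z=\sum_w p(w)L(w)$, summed over traces, and we assume $Z>0$. The posterior is $\pi(w)=p(w)L(w)/Z$.

A *block* is a single token other than a bracket, or a word running from an opening bracket to its partner.

**Definition 2 (Collapsed weighting).** A block $u$ is *inert* at a history $s$ if $\lambda(sue)=\lambda(se)$ for every word $e$. The *reduction* of a trace deletes all its inert blocks. The *fiber* of a reduced trace $\gamma$ is the set of traces that reduce to it, and $p[\gamma]$, $q[\gamma]$, $\pi[\gamma]$ denote its masses. The collapsed weight is $w_{\rm C}=L(\gamma)\,p[\gamma]/q[\gamma]$.

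Inserting or deleting an inert block preserves the set of valid continuations at every other position. Hence the fiber of $\gamma=\gamma_1\cdots\gamma_\ell$ is
$$\gamma_1I_1^*\gamma_2\cdots I_{\ell-1}^*\gamma_\ell,\tag{1}$$
where $I_i$ is the set of blocks inert at $\gamma_1\cdots\gamma_i$. All its traces have the same output. Summing the geometric series in (1) produces the ratios of acceptance probabilities that ARS estimates.

We assume that numbers $T,K\ge2$ are given such that:

- **(A1)** The expected length of a run is at most $T$ under $\pi$ and under $q$.
- **(A2)** $\sum_\gamma\pi[\gamma]^2/q[\gamma]\le K$.

Condition (A2) says that the collapsed sampler covers the posterior and that $\mathbb E_q[w_{\rm C}^2]\le KZ^2$. That sampler therefore reaches relative error $\varepsilon$ with $O(K/\varepsilon^2)$ samples. We assume nothing about acceptance probabilities or the running time under the prior.

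In a correctly annotated program, a rejected iteration restores the state of the model and of the proposal, so it is inert. Our fibers are then unions of the annotated ones. By Cauchy–Schwarz, merging fibers cannot increase the sum in (A2). Any $K$ that works for a correct annotation therefore works here.

The obvious plan is to find the inert blocks and then run ARS. It cannot succeed in general.

**Theorem 1.** *For every $n$ there is a family of depth-one programs with $K=2$ and $T=O(n)$ on which each of the following tasks, if solved with probability $2/3$, needs $2^n/3$ queries in the worst case: deciding whether a given iteration is inert, and computing $w_{\rm C}$ for a given trace to within a factor less than $\sqrt2$.*

The proof is in Appendix A.1.

## 3 APPROACH

We place each sampled run in a set $F$ with the product form (1), and weight the run by the ratio of the prior and proposal masses of $F$. Three properties make this work:

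1. The possible sets $F$ are disjoint.
2. Almost all the prior mass of a set with nonzero weight consists of valid traces with one common output.
3. With high probability, $F$ contains almost all the prior mass of the run's true fiber.

The first two prevent overestimation. The third makes the weight essentially an average of collapsed weights. The set $F$ may be much larger than the fiber, which is why Theorem 1 is no obstacle.

For a target error $\varepsilon\le1/2$, put
$$\delta=\varepsilon/300,\qquad \kappa=\delta^2/(KT),\qquad \theta_0=(\kappa/7)^{d+4}.$$
We add to every menu a token $\dagger$ of weight $\kappa$ that aborts the run, and multiply all other token weights by $1-\kappa$. Call the resulting laws $\tilde p$ and $\tilde q$. The letter $m$ stands for either of them. Aborted runs count as histories but not as traces, and blocks never contain $\dagger$. Inertness is unaffected.

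### 3.1 Patterns and tests

A *pattern* is a sequence $F=a_0R_1^*a_1R_2^*\cdots$ of alternating tokens and *stars*. We identify it with the set of words it describes. Each $R_j$ is a set of blocks with $m(R_j)\le1-\kappa$ under both laws. It comes with a partition into *cells*, which are themselves patterns.

Let $\bar F=a_0a_1\cdots$ be the word with all stars empty. To *draw from $R$* under $m$ is to obtain each $u\in R$ with probability $m(u)$, and nothing with the remaining probability. The law $m_F$ fills each star independently, by drawing until nothing is obtained. Our patterns will factor their words uniquely, so
$$m(F)=m(\bar F)\prod_j(1-m(R_j))^{-1}.$$

Patterns are read after a word $c$, the *context*. The *reference* of the star $R_j^*$ is $r_j=c\,a_0\cdots a_{j-1}$. A *test* is any word used as a suffix.

**Definition 3 (Stability and objections).** A test $e$ is *$\theta$-stable* for $(c,G)$ if, under both laws,
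$$\Pr_{s\sim m_G}\big[\lambda(cse)\ne\lambda(c\bar Ge)\big]\le\theta.$$
An *$\alpha$-objection* to a star $R^*$ with reference $r$ is a test $e$ such that, under at least one law,
$$m\{u\in R:\lambda(rue)\ne\lambda(re)\}\ge\alpha.$$

**Lemma 2.** *Let $G$ have at most $\ell$ stars and let $\alpha=\theta\kappa/(4\ell)$. There is a procedure $\mathrm{Search}(c,G,e)$ that, with probability at least $1-\rho$, either returns an $\alpha$-objection to a star of $G$ or correctly reports that $e$ is $\theta$-stable. It uses polynomially many draws, star fillings and queries in $\ell$, $1/\alpha$ and $\log(1/\rho)$.*

*Proof.* Suppose $e$ is unstable under $m$. Draw $s\sim m_G$ and delete the blocks in its stars one at a time, from left to right. With probability greater than $\theta$, some deletion changes $\lambda(cse)$.

When a block of star $j$ is deleted, the word to its left is exactly $r_j$. Geometric lengths are memoryless, so the word $v$ to its right is independent of the block and has the law of the part of $G$ that starts at star $j$. Put
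$$\mu_j(v)=m\{u\in R_j:\lambda(r_juve)\ne\lambda(r_jve)\}.$$
The expected number of deletions that change the answer is $\sum_j\mathbb E[\mu_j]/(1-m(R_j))$, and this exceeds $\theta$. So $\mathbb E[\mu_j]>4\alpha$ for some $j$, and then $\Pr[\mu_j\ge2\alpha]\ge2\alpha$.

For each star and each law, Search samples $O(\alpha^{-1}\log(2/\rho))$ words $v$. It estimates every $\mu_j(v)$ to within $\alpha/2$, with total failure probability $\rho/2$. It returns $ve$ if an estimate reaches $3\alpha/2$, and otherwise reports stability. ∎

### 3.2 The algorithm

There are two mutually recursive procedures.

$\mathrm{Parse}(c,m)$ generates a word together with its cell. The word is either a block or *terminal*, meaning a lone $\rangle$ or a word cut short by $\dagger$. Let $B(c)$ be the set of words obtainable from some sequence of menu choices. If $c\notin V$, we take its menu to be $\{\dagger,\rangle\}$.

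$\mathrm{Refine}(c,F,e,\theta;w)$ takes a word $w\in F$. It returns a subpattern that contains $w$ and for which $e$ is $\theta$-stable.

Both procedures hold a word $w$ and a pattern $F$, and change them in *steps*. Parse uses accuracy $\theta=\theta_0$. Throughout, $\alpha=\theta\kappa/(4|\bar F|)$ for the current $F$.

**Filters.** A step uses a set $R$ partitioned into cells, a reference $r$, and a list $E$ of tests. To *filter* a word $u\in R$ with cell $C$, first check whether it is terminal, and if so *extract* it. Otherwise, for each $e\in E$ in turn:

1. Replace $C$ by $\mathrm{Refine}(r,C,e,\alpha/2;u)$.
2. If $\lambda(r\bar Ce)\ne\lambda(re)$, extract $u$ and stop.

The words that are never extracted form a set $R'$, partitioned by their new cells.

**Steps.** There are two kinds.

- A *split* targets a star of $F=F_<R^*F_>$, with $r=c\bar F_<$. It filters the blocks of $w$ in that star from left to right, until one is extracted with some cell $C$. It then replaces $R^*$ by $R'^*CR^*$. If no block is extracted, it replaces $R^*$ by $R'^*$.
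- An *extension* targets the end of $F$, with $F_<=F$, $r=c\bar F$ and $R=B(r)$. It appends words from $\mathrm{Parse}(r,m)$ to $w$ and filters them, until one is extracted with some cell $C$. It then replaces $F$ by $FR'^*C$.

In both cases put $G=F_<R'^*$. A step consists of one *trial* at each position of the new star $R'^*$, both ends included. The trial filters the next word of the step, if there is one. We can simulate a trial without looking at $w$, by drawing its word from $R$.

**Claims.** The filter works at the reference, which need not behave like the actual prefix of $w$. We therefore record what a step relies on. A *claim* at a position is a statement about $\lambda(se)$ and $\lambda(se')$ for two tests $e,e'$. Here $s$ is everything to the left of the position, including the context.

- **(C1)** When Parse draws a token $a$, it claims $\lambda(s)\le\lambda(sa)$.
- **(C2)** When the word $u$ of a trial is extracted by a test $e$, the trial claims $\lambda(sue)\ne\lambda(se)$.
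- **(C3)** Each trial also draws two independent *probes* from $R$, one under each law, filters them and discards them. For a probe $u$ extracted by a test $e$, it claims $\lambda(sue)\ne\lambda(se)$. In an extension it also claims $\lambda(s)\le\lambda(su)$ for each probe.

The claims of a trial are (C2), (C3), and all claims made by the recursive calls on its own word. Claims of recursive calls on probes are dropped. A claim inside the trial's word is rewritten as a claim at the trial's position, by prefixing its tests with the intervening tokens.

Before taking a step, the procedure Plan checks that the tests in its claims are stable. If they are not, it either enlarges the filter or turns to an earlier star.

**Algorithm 1.**
```
Plan(c, F, θ, target, E):
    loop:
        form G for this target and list E
        simulate trials of this step under both laws
        run Search(c, G, e) on every test e in their claims
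        if there is no objection: return (target, E)
        take an objection e' and its star
        if that star is the last one of G: append e' to E
        else: target ← that star; E ← (e')

Refine(c, F, e, θ; w):
    while Search(c, F, e) returns an objection e' to a star:
        carry out the step Plan(c, F, θ, that star, (e'))
    return F

Parse(c, m):
    draw a token a from the menu of c under m
    w ← a; F ← a
    if a is an opening bracket:
        repeat: carry out the step Plan(c, F, θ0, end, ())
        until a terminal word has been appended
    return w, F
```

The random outcomes of Search and of the simulations in Plan are stored, and reused whenever the same input recurs. We call this collection the *table*. Once the table is fixed, a plan depends on $w$ only through $F$, and does not depend on $m$.

**Lemma 3.** *With probability at least $0.99$ over the table, the following hold for all calls.*

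*(a) The procedures terminate almost surely. Every test in a list $E$ extracts mass at least $\alpha/2$ under one of the two laws.*

*(b) $\mathrm{Parse}(c,m)$ returns each $u\in B(c)$ with probability $m(u)$. Its cells partition $B(c)$ and do not depend on $m$. Refine partitions its input pattern into patterns for which its test is stable. Between steps, the word has conditional law $m_F$, provided in the case of Refine that its input word does.*

*(c) For every step returned by Plan, and under either law, a trial contains a test that is not $\theta$-stable for $(c,G)$ with probability at most $\theta\alpha/2$.*

The proof, which also fixes the sample sizes, is in Appendix A.2. From now on we fix such a table.

### 3.3 The weights

**Definition 4 (Our weighting).** Draw $(w,F)$ from $\mathrm{Parse}(\emptyset,\tilde q)$, where $\emptyset$ is the empty word. Unless $w$ ends in $\dagger$, replace $F$ by $\mathrm{Refine}(\emptyset,F,\emptyset,\theta_0;w)$. If $\bar F$ is not a trace, set $W=0$. Otherwise read $z$ and $L$ from $\bar F$ and set
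$$W=L\,\frac{\tilde p(F)}{\tilde q(F)}=L\,\frac{p(\bar F)}{q(\bar F)}\prod_j\frac{1-\tilde q(R_j)}{1-\tilde p(R_j)}.\tag{2}$$

Call $w$ *good* if $w$ and $\bar F$ are traces and $F$ contains at least a fraction $1-\delta$ of the $\tilde p$-mass of the fiber of $w$.

**Lemma 4.** *The calls in Definition 4 make a false claim with probability at most $\xi=\kappa^3/80$.*

**Lemma 5.** *Under (A1), $w$ is good with probability at least $1-2\delta^2/K$.*

These are proved in Appendices A.3 and A.4. We can now prove the main result.

**Theorem 6.** *For every $d$ there are a constant $C_d$ and a randomized algorithm with the following property. It is given $\varepsilon\in(0,1/2]$, $K$, $T$, and query access to a program of depth $d$ with $b$-bit tokens that satisfies (A1) and (A2). It runs in time $(bKT/\varepsilon)^{C_d}$ and returns weighted values $(z_j,\hat W_j)_{j\le J}$. For every function $f$ from return values to $[0,1]$, with probability at least $3/4$,*
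$$\Big|\frac1J\sum_{j=1}^J\hat W_jf(z_j)-Z\,\pi(f)\Big|\le\varepsilon Z.$$

Taking $f=1$ gives the evidence to relative error $\varepsilon$. Self-normalization gives $\pi(f)$ to error $O(\varepsilon)$, and medians of repeated runs reduce the failure probability.

*Proof.* We draw $J=\lceil2K/\delta^3\rceil$ samples from Definition 4. They are independent given the table.

*Upper bound on the mean.* Suppose $\bar F$ is a trace. The empty test is stable, so at least a fraction $1-\theta_0$ of the $\tilde p$-mass of $F$ consists of traces. They all contain the output token of $\bar F$. The final patterns are disjoint, and $F$ occurs with probability $\tilde q(F)$. Hence, for every $f\ge0$,
$$\mathbb E[Wf(z)]\le\frac{Z\pi(f)}{1-\theta_0}\le(1+\delta)Z\pi(f).\tag{3}$$

*Lower bound on the truncated mean.* As in Chatterjee and Diaconis (2018), we analyze truncated weights. Let $g(\gamma)\le q[\gamma]$ be the probability that $w$ is good and reduces to $\gamma$. Let $\mathcal G$ be the set of $\gamma$ with
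$$0<\pi[\gamma]\le(K/\delta)\,q[\gamma]\quad\text{and}\quad g(\gamma)\ge q[\gamma]/2.$$
By (A2) and Markov's inequality, the first condition excludes posterior mass at most $\delta$. By Lemma 5, $\sum_\gamma(q[\gamma]-g(\gamma))\le2\delta^2/K$. The second condition therefore excludes proposal mass at most $4\delta^2/K$, and so further posterior mass at most $4\delta$. Thus $\pi(\mathcal G)\ge1-5\delta$. Since $\tilde p(w)\ge(1-\kappa|w|)p(w)$, (A1) gives
$$\sum_{\gamma\in\mathcal G}L(\gamma)\tilde p[\gamma]\ge(1-6\delta)Z.$$

For $\gamma\in\mathcal G$, all good words of its fiber have the same final pattern, because each such pattern contains more than half of the fiber. Let $\mathcal G_F$ consist of the $\gamma$ assigned to $F$ in this way. Put $S_F=\sum_{\gamma\in\mathcal G_F}L(\gamma)\tilde p[\gamma]$ and $\Lambda=2KZ/\delta$.

Goodness gives $\tilde q(F)\,W(F)\ge(1-\delta)S_F$. The two conditions defining $\mathcal G$ give
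$$\tilde q(F)\,\Lambda\ge\frac{KZ}{\delta}\sum_{\gamma\in\mathcal G_F}q[\gamma]\ge Z\sum_{\gamma\in\mathcal G_F}\pi[\gamma]\ge S_F.$$
Summing over $F$,
$$\mathbb E[\min(W,\Lambda)]\ge(1-7\delta)Z.\tag{4}$$

*The error.* Applying (3) to $f$ and to $1-f$, and using (4), shows that $|\mathbb E[Wf]-Z\pi(f)|\le8\delta Z$. It also shows that $\mathbb E[(W-\Lambda)_+]\le8\delta Z$.

The sample mean of $\min(W,\Lambda)f$ has variance at most $\Lambda\,\mathbb E[W]/J\le4\delta^2Z^2$. The sample mean of $(W-\Lambda)_+f$ has mean absolute deviation at most $16\delta Z$. With exact weights, the expected absolute error is therefore at most $26\delta Z$.

Section 5 shows that, except with probability $0.02$, the time bound holds and every $\hat W_j$ is within $\delta W_j$ of $W_j$. On that event the error is bounded by a random variable of mean at most $28\delta Z$. Markov's inequality and Lemma 3 bound the total failure probability by $28/300+0.03<1/4$. ∎

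## 4 EXAMPLES

### 4.1 A loop that becomes a rejection loop

In Figure 1, take $n\ge4$ and let `stop` have probability $n^{-2}$ under both laws. Otherwise the step is $+1$ with probability $1/4$ under the prior and $3/4$ under the proposal.

Without stopping, the proposal reaches $n$ after $2n$ steps on average. It therefore succeeds with probability $h\ge1-2/n$. The inert iterations are exactly the steps taken after reaching $n$, and every successful run has $w_{\rm C}=3^{-n}$. Thus $Z=3^{-n}h$, the sum in (A2) equals $1/h\le2$, and $T=O(n^2)$. Theorem 6 gives time polynomial in $n$ and $1/\varepsilon$.

The alternatives behave as follows.

- **Naive weights.** Each inert iteration multiplies the contribution to the second moment by $\frac73(1-n^{-2})>1$, so the variance is infinite.
- **Prior as proposal.** Seeing one successful run takes at least $3^n$ samples on average.
- **ARS with the loop annotated.** The exit probabilities agree under the two laws, so the weight has conditional mean $L$. The estimate converges to $h=3^nZ$.

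A proposal run reaches $n+1$ with probability $1-O(1/n)$. On such a run, deleting any single step leaves the output unchanged. A simple replay test would therefore endorse the wrong annotation.

### 4.2 Draws that are never used

Proposals also add variance at draws whose values turn out not to matter. Suppose every sample statement is a coin flip. Call a flip *dead* if its two outcomes have the same valid continuations. The *sliced trace* is the reduced trace with the outcomes of all dead flips erased.

**Corollary 7.** *Suppose each flip has an outcome with probability at least a given $\zeta>0$ under both $p$ and $q$. Then Theorem 6 holds with (A2) assumed only for the law of the sliced trace, in time polynomial also in $1/\zeta$.*

*Proof.* Call the specified outcome $0$. Replace each flip by a block $\langle1^j0\rangle$, obtained by repeating the flip until it gives $0$. Pass the outcome $1$ to the program exactly when $j\ge1$. This preserves both laws, adds one to the depth, and multiplies expected lengths by at most $3+1/\zeta$. Queries to the new program are answered by queries to the old one.

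Inert blocks remain inert. Every $1$ after the first in a new block is inert. The first is inert too when the flip is dead. So the new reduced trace is a function of the old sliced trace, and merging fibers does not increase the sum in (A2). ∎

## 5 IMPLEMENTATION

A star's set may be infinite, so it is stored implicitly. We keep the context of the extension that created it, and the list of triples (reference, test, accuracy) through which it has been filtered. To draw from it, we run Parse in that context and replay the list, returning nothing if the word is extracted. This also computes the word's cell. Table entries are generated when first needed.

It remains to prove the time bound in Theorem 6. Suppose that no call to Parse and no filling of a star produces more than $N$ tokens. Below, "polynomial" means polynomial in $N$, $b$ and $1/\kappa$, with degree depending only on $d$. The *level* of a call is the number of open brackets in its context. Recursive calls to Parse and Refine have strictly higher level, and levels never exceed $d+1$.

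**Numbers of steps.** Patterns have at most $N$ tokens. Accuracy therefore falls by a factor of at most $8N/\kappa$ per level, and $1/\alpha$ is polynomial everywhere. By Lemma 3(a), each listed test lowers $\tilde p(R)+\tilde q(R)$ by at least $\alpha/2$. As in Appendix A.2, this gives polynomial bounds on the rounds of a plan, the steps of a call, and the length of a star's list.

**Lengths of tests.** We show by downward induction on the level that a call creates only tests that exceed its input test in length by a polynomial amount. Parse counts as having an empty input test. Each plan starts afresh from the input test, with at most $N(N+1)$ tokens prefixed. Each of its polynomially many rounds adds $O(N^2)$ tokens to a test that is empty, already listed, or created by a higher-level call from an empty or listed test. This proves the induction step. Every nonempty input test was created at a lower level, so all tests and all stored descriptions have polynomial length.

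**Total cost.** By Lemma 2 and the sample sizes in Appendix A.2, each call does polynomial work and makes polynomially many higher-level calls. The total cost is thus polynomial. Each factor $1-m(R_j)$ in (2) is at least $\kappa$. Polynomially many further draws estimate all these factors to relative error $\delta/(8N)$ with probability $0.99$, which gives every weight to relative error $\delta$.

**Choice of $N$.** Each token is $\dagger$ with probability $\kappa$, and this ends the call or filling that it belongs to. Each call or filling therefore exceeds $N$ tokens with probability at most $(1-\kappa)^N$. For a suitable $N$ polynomial in $b/\kappa$, a union bound shows that none does, with probability $0.99$. We halt the algorithm if it exceeds the resulting time budget.

## 6 DISCUSSION

At fixed nesting depth, the statistical benefit of collapsing rejection loops is available from replay alone, at polynomial cost. It extends to inert iterations that no annotation of whole loops could describe and, for programs built from coin flips, to unused draws.

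The guarantee differs in kind from that of ARS. We bound the finite-sample error, and do not claim that our estimator is exactly unbiased. If the supplied $K$ or $T$ is too small, the evidence may be underestimated. The upper bound (3) holds regardless.

The proposal is taken as given, and inertness refers to the model and proposal together. A proposal that reads only the address, the observation and the variables that still matter preserves inertness. A recurrent network that remembers rejected draws generally does not.

Finally, the polynomial has high degree, the degree grows with $d$, and we report no experiments. Correct annotations remain much cheaper when they are available. We do not know whether the degree can be made independent of the nesting depth.

## A PROOFS

### A.1 Proof of Theorem 1

Each program repeats a coin flip until it gives $0$, with $p(1)=1/2$ and $q(1)=3/4$. Let $k$ be the number of ones. The program then draws a string $v$ of $n$ bits, fair under both laws. The likelihood is $1$. Program $P$ returns $0$. For $x\in\{0,1\}^n$, program $P_x$ returns $k\bmod2$ if $v=x$, and $0$ otherwise.

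In $P$, the iteration $\langle1\rangle$ is inert and $w_{\rm C}=1$. In $P_x$, no block is inert and $w_{\rm C}=2(2/3)^k$, whose second moment is $3/2$. A trace with $k=0$ belongs to every program in the family. Its weight is $1$ in $P$ and $2$ in $P_x$. Either task therefore distinguishes $P$ from $P_x$.

A query has different answers in the two programs only if it contains the draws $v=x$. For uniform $x$, an algorithm making $M$ queries to $P$ issues such a query with probability at most $M2^{-n}$. Distinguishing the programs requires $M2^{-n}\ge1/3$. ∎

### A.2 Proof of Lemma 3

For a table entry whose input has an $n$-bit description, allow failure probability $\rho=4^{-n}/200$. A Search entry fails if its conclusion in Lemma 2 is wrong. A simulation entry uses $\lceil2(\theta\alpha)^{-1}\ln(2/\rho)\rceil$ trials under each law. It fails if trials with an unstable test have probability above $\theta\alpha/2$ under some law and yet none is sampled.

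An entry at level $h$ samples only from sets defined at higher levels. We show by downward induction that (a)–(c) hold at level $h$ if no entry at level $h$ or above fails. Each entry then fails with probability at most $\rho$ when the higher levels are correct. Summing over all descriptions and both kinds of entry gives total failure probability at most $0.01$.

At level $d+1$, Parse cannot open a bracket. Cells are single tokens, and the assertions are immediate. Now consider a lower level.

*(a)* A test $e$ enters a list as an objection to the set that survived the earlier tests. So, under some law, words with $\lambda(rue)\ne\lambda(re)$ have mass at least $\alpha$ in that set. A cell that survives $e$ has $\lambda(r\bar Ce)=\lambda(re)$, and $e$ is $(\alpha/2)$-stable for it. The surviving cells therefore contain at most $\alpha/2$ of this mass, and at least $\alpha/2$ is extracted.

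It follows that Plan appends at most $4/\alpha$ tests at one target. Its target moves only to the left, so it terminates.

Each position $t$ between two tokens of $w$ belongs to exactly one star, either in $F$ or in the cell of a block nested in a star. Call that star's set $R_t$. These sets only shrink. Each split lowers $\tilde p(R_t)+\tilde q(R_t)$ by at least $\alpha/2$ at some position, so only finitely many splits occur while $w$ has bounded length. Since each new token is $\dagger$ with probability $\kappa$, Parse terminates almost surely, with $\mathbb E|w|\le1/\kappa$.

*(b)* Given the table, Parse draws its tokens from left to right. Each comes from a menu determined by the earlier ones, with probability equal to its weight. Everything else that affects the result is a deterministic function of those tokens, independent of $m$. So $u$ has probability $m(u)$, and $u$ determines its cell and its factorization.

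A plan depends on the word only through $F$. A split uses the disjoint decomposition
$$R^*=R'^*\ \sqcup\ \bigsqcup_C R'^*CR^*,$$
where $C$ ranges over the extracted cells. The outcomes of an extension are the disjoint sets $FR'^*C$. By induction on the steps, the words that lead to a pattern are exactly the words of that pattern, and their conditional law is $m_F$.

The word $\dagger$ lies in every $B(r)$ and in no star's set, so $m(R)\le1-\kappa$ for every star. Refine stops only when Search reports stability.

*(c)* Otherwise the last simulation would have contained an unstable test, and Search would have returned an objection. ∎

### A.3 Proof of Lemma 4

**Counting claims.** Consider a call to Parse, possibly followed by Refine on its word $w$. There is one claim (C1) per token. There is at most one claim (C2) per block, since an extracted block never returns to a star.

Each position is created by one extension trial, which makes two claims that probes are valid. The sets extracted by successive trials at a position are disjoint subsets of the set $B(r)$ of that first trial. Given $w$, the expected number of probes extracted at that position is therefore at most two. In total, the expected number of claims is at most
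$$6\,\mathbb E|w|\le6/\kappa.\tag{5}$$

**Faults.** Consider a call with context $c$, and let $Y$ be its number of claims. For a trial, let $s$ be the part of $w$ before its position. Define the number $X$ of *faults* recursively, by adding the following over the call's own trials:

1. One, if some test in the trial's claims is not $\theta$-stable for $(c,G)$.
2. The number of stable tests $e$ in those claims with $\lambda(cse)\ne\lambda(re)$.
3. The number of the trial's own claims (C2) and (C3) that are false when read after $r$.
4. The faults of the recursive calls on the trial's word, all of which have context $r$.

If $X=0$, every claim is true. Indeed, items 3 and 4 and induction show that each claim of a trial is true after $r$. Items 1 and 2 transfer it to $cs$. The claim (C1) for the first token of a Parse call is always true in that call's context.

We prove that at level $h$, under either law,
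$$\mathbb E[X]\le\eta_h\,\mathbb E[Y],\qquad \eta_{d+1}=0,\qquad \eta_h=4\theta_0+7\eta_{h+1}/\kappa.\tag{6}$$
For Refine, the input word is assumed to have law $m_F$. There are no trials at level $d+1$. Note that $\eta_h$ decreases with $h$.

**One step.** Condition on the patterns up to the start of a step. By Lemma 3(b), the step runs independent, identically distributed trials, and continues exactly when the trial's word lies in $R'$. Each trial is independent of the prefix at which it runs. The expected number of trials run at a given prefix $s$ is $\tau\,m_G(s)$, where $\tau=1/(1-m(R'))$.

The expected numbers of claims and faults in the step are thus $\tau$ times those of a single trial placed after an independent $s\sim m_G$. Let $y$ be the expected number of claims in that trial. An extension has $y\ge2$. A split has $y\ge\alpha/2$, by Lemma 3(a) applied to its probes.

- Item 1 has expectation at most $\theta\alpha/2\le\theta y$, by Lemma 3(c).
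- Item 2 has expectation at most $2\theta y$, because each claim has two tests and they are independent of $s$.
- For item 3, first take a word or probe extracted by $e$ with cell $C$. Given $C$, it has law $\tilde p_C$ or $\tilde q_C$. We have $\lambda(r\bar Ce)\ne\lambda(re)$, and $e$ is $(\alpha/2)$-stable for $(r,C)$. These claims contribute at most $\theta y$. Next, the validity claim for a probe is false after $r$ only if the Parse call that generated it made a false claim (C1). By (5) and induction, these claims contribute at most $(6\eta_{h+1}/\kappa)y$.
- Item 4 has expectation at most $\eta_{h+1}y$, by induction and Lemma 3(b).

The sum is at most $\eta_hy$. Summing over steps proves (6).

Finally, $\eta_0\le5\theta_0(7/\kappa)^d$. By (5), the probability of a false claim is at most $6\eta_0/\kappa\le30\kappa^3/7^4\le\xi$. ∎

### A.4 Proof of Lemma 5

Suppose $w$ is a trace. For each position $t$, let $I_t$ be the set of blocks inert there, $R_t$ the final set of its star, and $B_t$ the set $B(r)$ of the extension that created it. Put
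$$\Sigma=\sum_t\tilde p(I_t\setminus R_t).$$

**Few inert blocks are missing from the stars.** Blocks and terminal words together form a prefix-free set. Those that validly continue $w$ at $t$ therefore have total $\tilde p$-mass at most $1=\tilde p(B_t)$. Inert blocks are valid continuations, so
$$\tilde p(I_t\setminus B_t)\le\tilde p\{u\in B_t:u\text{ is invalid at }t\}.$$
Every other member of $I_t\setminus R_t$ lies in a set extracted by a test in some trial at $t$.

A probe makes a false claim if it is invalid in the trial that creates $t$. It also does so if it is inert and is extracted by a test. These two events are disjoint. Given $w$, the $\tilde p$-probes are independent, and their probabilities of making a false claim sum to at least $\Sigma$. Some claim is thus false with conditional probability at least $1-e^{-\Sigma}$. By Lemma 4,
$$\Pr[w\text{ is a trace and }\Sigma>\delta\kappa]\le\frac{2\xi}{\delta\kappa}.$$

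**Other failures.** If no claim is false, then (C1) shows that $w$ is a history, and (C2) shows that no extracted block of $w$ is inert.

Each possible word $w$ has probability $\tilde q(w)$. The probability that $w$ is a history ending in $\dagger$ is therefore at most the probability that a true proposal run is aborted, which is at most $\kappa T$. By stability of the empty test, the probability that $w$ is a trace while $\bar F$ is not is at most $\theta_0$.

All these failures together have probability at most
$$\xi+\frac{2\xi}{\delta\kappa}+\theta_0+\kappa T\le\kappa+\kappa T\le\frac{2\delta^2}{K}.$$

**Otherwise $w$ is good.** Every inert block of $w$ now lies in a star, at some level of nesting. Delete these blocks to obtain the reduced trace $\gamma$. Let $t_i$ be the position of $w$ just after the token $\gamma_i$, so that $I_{t_i}$ is the set $I_i$ in (1). After each $\gamma_i$, insert any sequence of blocks from $I_i\cap R_{t_i}$.

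The resulting word lies in $F$. To see this, work outwards from the innermost blocks. A surviving block that lies in a star is altered only within the stars of its own cell. It stays in that cell, and hence in the set of the star containing it. The same argument at the outermost level gives membership in $F$.

By (1), these words make up the following fraction of the fiber's $\tilde p$-mass:
$$\prod_i\frac{1-\tilde p(I_i)}{1-\tilde p(I_i\cap R_{t_i})}\ \ge\ 1-\frac1\kappa\sum_i\tilde p(I_i\setminus R_{t_i})\ \ge\ 1-\frac\Sigma\kappa\ \ge\ 1-\delta.$$
Hence $w$ is good. ∎
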